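# On the Price of a Corrupted Step in Recoverable MDPs with a Per-Episode Budget, with an Application to Block MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) in episodic tabular MDPs when an adversary falsifies the agent's observations in up to $c\ge1$ steps of every episode. Over $K$ episodes the corruption level is $C=cK$, so any regret bound that charges one unit per corrupted step is vacuous. We assume that the MDP is $\eta$-recoverable, meaning that no single action loses more than $\eta\le1/2$ in optimal value, and that a corrupted reward is off by at most $\eta$. An agent that knows the MDP then loses at most $\eta C$. We show that learning multiplies this loss by $\kappa=1+H/\log_AK$, where $H$ is the horizon and $A$ is the number of actions. Precisely, once the number of states and $K$ exceed polynomial thresholds, the minimax regret is $\min\{K,\eta HK,\kappa\eta C\}$. This holds up to absolute constants if $\eta\ge(\log_2H)^2/H$, and up to an $O(\log\log K)$ factor otherwise. The algorithm is not told $c$, but it is not computationally efficient. As an application, we obtain the same corruption term for block MDPs from a finite model class.

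## 1. Introduction

An RL agent uses its observations in two ways: it learns the environment from them, and it chooses its next action from them. A false observation can therefore do two kinds of damage. It may cause one wrong action now, and it may teach the agent something wrong that causes many more later. The first is a problem of control and the second is a problem of learning.

Wu et al. (2021) introduced a model in which the two can be compared. Their adversary changes what the agent sees while leaving the true state and reward intact, and their corruption level $C$ counts steps. With total reward at most one per episode, they prove a regret bound of $\tilde O(\sqrt{SAK}+S^2A+CSA)$, where $S$ is the number of states. They also prove an $\Omega(CSA)$ lower bound for $K\ge2CSA$.

These results concern rare corruption. If a camera delivers one bad frame in each episode, then $C=K$ and the upper bound says nothing, although only a $1/H$ fraction of the data is wrong. In a fragile MDP this is unavoidable, because one wrong action may forfeit the episode. In many long tasks, however, one wrong action costs only a small amount $\eta$, and the control cost is at most $\eta C$. One may hope to replace $CSA$ by $\eta C$ in such tasks. This leads to the following question:

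*When every episode is corrupted, by what factor does learning multiply the cost of a corrupted step?*

### 1.1. Our Contributions

We consider $\eta$-recoverable MDPs and an adversary that corrupts at most $c\ge1$ steps per episode. At a corrupted step it may display any state, and it may distort the reward by at most $\eta$. Write $C=cK$ and $\kappa=1+H/\log_AK$.

- We prove that every algorithm has regret $\Omega(\min\{K,\eta HK,\kappa\eta C\})$, provided $S\ge3A\kappa^{12}$ and $K\ge A$ (Theorem 2). The adversary in this bound never alters a reward and uses the same rule in every episode. Thus $CSA$ cannot be improved to $O(\eta C)$ with polynomially many episodes.
- We prove an upper bound of $O(\kappa\eta C)$ when $K\ge\mathrm{poly}(S,A,H,1/\eta)$ and $\eta\ge(\log_2H)^2/H$ (Theorem 1). For smaller $\eta$ we lose a factor $O(\log\log K)$. The coefficient of $C$ does not depend on $S$, and the algorithm does not need to know $c$. This bound is information-theoretic.
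- As an application, we extend the upper bound to recoverable block MDPs with an unknown decoder, given a finite class that contains the true model (Theorem 3). No separability or reachability assumption is needed.

## 2. Related Work

**Reinforcement Learning with Corruption.** Lykouris et al. (2019) began the study of corrupted episodic RL. Bounds that separate $\sqrt K$ from the corruption level were obtained by Chen et al. (2021), Wu et al. (2021), Wei et al. (2022) and Jin et al. (2023), and by Ye et al. (2024) for general model classes. Their guarantees become trivial when every episode contains a fully corrupted step. Zhang et al. (2021) tolerate a constant fraction of corrupted episodes, given an exploratory reset distribution. In $d$-dimensional linear bandits, the optimal coefficient of the corruption level is $d$ or $\sqrt d$, depending on the adversary (Liu et al., 2024). Our coefficient depends on the sample size instead of the dimension.

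**Adversaries in Every Episode.** Zhang et al. (2020) formalize MDPs with adversarially perturbed observations. Exponential lower bounds are known for competing with the best policy in hindsight in Markov games (Tian et al., 2021). Competing with the max-min value is hard in partially observable games with a hidden opponent (Liu et al., 2022). Neither result restricts the opponent to a few false observations. Schlisselberg et al. (2026) study partially adversarial transitions, where the dynamics change and the observations are correct.

The closest result in form is due to Du et al. (2024). With $\epsilon$-misspecified features, they show that suboptimality $H\epsilon/T$ requires $\exp(\Omega(T))$ samples. Their instance is a tree with exponentially many states. Our instances have polynomial size and are easy to learn without corruption.

**Block MDP.** Block MDPs were introduced by Du et al. (2019). Like Agarwal et al. (2020), we assume a realizable model class. The general robustness analysis of Jiang et al. (2017) multiplies the approximation error by the square root of the Bellman rank, which can be as large as the number of latent states.

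**Techniques.** Recoverability comes from imitation learning (Ross et al., 2011). Lemma 1(a) rests on the performance difference identity (Kakade & Langford, 2002), and using such an identity to test candidate gaps goes back to Murphy (2003). Lemma 1(b) uses the argument of Khas'minskii (1959). We pass to a Bayesian problem and count information, following Russo & Van Roy (2016), Bubeck et al. (2015) and Foster et al. (2022). Appel & Kosoy (2025) give a related framework for set-valued models. Our redraw step is in the spirit of the marginal-preserving construction of Derman & Strauch (1966).

## 3. Preliminaries

### 3.1. Notations

We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The symbols $O,\Omega,\Theta$ hide only absolute constants. Throughout, $A\ge2$, $H\ge2$, $K\ge A$, $c\in[H]$ and $0<\eta\le1/2$. We set
$$C=cK,\qquad \kappa=1+\frac{H}{\log_AK},\qquad R=\min\big\{\eta H,\ 3\lceil\log_2(6/\eta)\rceil\big\}.$$

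### 3.2. Problem Formulation

An MDP has a set $\mathcal S$ of $S$ states, a set $\mathcal A$ of $A$ actions, and horizon $H$. Its initial distribution, transitions $P_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)$ are unknown. We allow these to depend on the step $h$. Our hard instances can be made stationary by appending $h$ to the state.

Let $V_h^*$ and $Q_h^*$ be the optimal value functions without corruption, and let $V^*=\mathbb E V_1^*(s_1)$. The *gap* of an action is $g_h(s,a)=V_h^*(s)-Q_h^*(s,a)$.

**Assumption 1** (Bounded Total Reward)**.** *Rewards are nonnegative, and their sum along any trajectory is at most $1$.*

**Assumption 2** (Recoverability)**.** *For all $h,s,a$, we have $g_h(s,a)\le\eta$.*

#### 3.2.1. Episodic Tabular MDP with Corruptions in Every Episode

At step $h$ the adversary sees the true state $s_h$ and displays some $o_h\in\mathcal S$. The agent chooses $a_h$ and earns $r_h=r_h(s_h,a_h)$. The adversary then displays the reward $r_h+e_h$, where $|e_h|\le\eta$. The next state is drawn from $P_h(\cdot|s_h,a_h)$.

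A step is *corrupted* if $o_h\ne s_h$ or $e_h\ne0$. An adversary has *budget* $c$ if it corrupts at most $c$ steps in each episode. It knows the MDP, the algorithm and the entire past, except for the agent's private random bits.

Some limit on $e_h$ is needed, since otherwise a terminal reward could be erased in every episode. The limit is automatic if true and displayed rewards lie in $[0,1/H]$ and $\eta\ge1/H$.

As in Wu et al. (2021), we compare the reward actually earned with the uncorrupted optimum:
$$\mathrm{Regret}(K)=KV^*-\mathbb E\sum_{k=1}^K\sum_{h=1}^Hr_h^k=\mathbb E\sum_{k=1}^K\sum_{h=1}^Hg_h(s_h^k,a_h^k).\tag{1}$$
The second equality follows by telescoping the Bellman equation. In particular, every algorithm has regret at most $\min\{K,\eta HK\}$.

**Remark:** If the MDP is known, the price of a corrupted step is of order $\eta$. Any larger price is therefore due to learning. The proof is in Appendix B.

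**Proposition 1.** *An agent that knows the MDP can guarantee regret at most $\eta C$. For $S\ge3$, there are an MDP satisfying Assumptions 1 and 2 and an adversary of budget $c$ with $e_h\equiv0$ against which every agent has regret at least $\frac18\min\{K,\eta C\}$.*

## 4. Posterior Sampling with Conditional Redraws

By the minimax theorem, it suffices to design an agent for each prior over environments and adversaries. We call this agent *Posterior Sampling with Conditional Redraws* (PSCR).

The unknown parameter is $\theta=(M_\theta,c_\theta)$, which consists of an MDP from a finite class and the adversary's budget. Its gaps are denoted by $g^\theta$. At the end of an episode, the agent clips the displayed total reward to $[0,1]$ and draws a Bernoulli variable $Y$ with that mean. It retains only the record $X=(o_1,a_1,\dots,o_H,a_H,Y)$.

For a candidate parameter $\xi$, define
$$D_h^\xi=\sum_{t=h}^Hg_t^\xi(o_t,a_t),\qquad Z_h^\xi=Y+D_h^\xi .$$
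Thus $Z_h^\xi$ adds to the return what the candidate says was lost from step $h$ on. For the true parameter, its mean hardly depends on how the agent acts.

**Lemma 1.** *Let $\mathcal F_h$ contain $\theta$ and everything that has happened up to the display of $o_h$. For every policy and every adversary of budget $c_\theta$:*

*(a) $\big|\mathbb E[Z_h^\theta\mid\mathcal F_h]-\sum_{t<h}r_t-V_h^*(s_h)\big|\le2c_\theta\eta$;*

*(b) $\mathbb E[(D_h^\theta-R)_+\mid\mathcal F_h]\le2c_\theta\eta$.*

Suppose that no policy reveals much about $\theta$. A guess $\xi$ drawn from the posterior then passes the test in (a) almost as well as $\theta$ does. This remains true if we follow the guess for up to $2\ell$ steps, because uniform actions reproduce those steps with probability at least $A^{-2\ell}$.

We cannot follow one guess for much longer, since the history would identify it to the adversary. Nor can we replace it by an independent guess, which may see no value in the state we have reached. PSCR therefore redraws the guess *conditionally on the current displayed state alone*. This preserves the joint law of the guess and the displayed state, and it removes all other dependence on the history.

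A redraw can be costly if the displayed state is false. We therefore choose the redraw times $1=h_1<\dots<h_J$ at least $\ell$ apart, at steps where a false display is unlikely. Appendix A.2 gives the rule. Put $h_{J+1}=H+1$.

> **Algorithm 1** PSCR
>
> **Input:** a prior, a block length $\ell$, and the threshold $\tau=\eta^2/\big((1+\eta H)^2SA^{2\ell}\big)$.
>
> In each episode, compute the posterior, and let $\nu$ be its marginal on $\theta$.
>
> 1. If some policy has $I(\theta;X)>2\tau^2$, run that policy.
> 2. Otherwise call the episode *quiet*. Draw $\xi_0\sim\nu$, and for $j=1,\dots,J$:
>    - Observe $o_{h_j}$ and draw $\xi_j$ from the conditional law of $\xi_{j-1}$ given $o_{h_j}$. This law is computed under the posterior and the policy defined so far.
>    - At each step $h\in[h_j,h_{j+1})$ with $h<h_j+2\ell$, play the first action $a$ with $g_h^{\xi_j}(o_h,a)=0$.
>    - At any remaining steps of the block, called *idle* steps, act uniformly at random.

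For $\ell\in[H]$, define
$$n=\lceil H/\ell\rceil,\qquad \omega=1+\frac{R}{\eta H}\log_2\big(1+\min\{n,\ell\}\big).\tag{2}$$

**Lemma 2.** *In a quiet episode, the posterior expected regret of PSCR is at most $25\,n\omega\eta\,\mathbb E_\nu[c_\theta]$.*

Every other episode reveals a fixed amount of information, so there are few of them. This gives the following theorem. The full proofs are in Appendix A.

**Theorem 1.** *(Regret upper bound) For every $\ell\in[H]$ there is an algorithm, given $S,A,H,K,\eta$ but not $c$, with the following guarantee. Under Assumptions 1 and 2, for every $c\in[H]$ and every adversary of budget $c$,*
$$\mathrm{Regret}(K)\le25\,n\omega\,\eta C+3S^4A^{4\ell+1}H(H+1/\eta)^4\ln(4SHK^2).$$
*If $K\ge(SAH/\eta)^{24}$, a suitable $\ell$ gives*
$$\mathrm{Regret}(K)=O\big(\kappa\eta C\log(1+\min\{\kappa,\log_AK\})\big).$$
*If in addition $\eta\ge(\log_2H)^2/H$, it gives $\mathrm{Regret}(K)=O(\kappa\eta C)$.*

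There is no conflict with the $\Omega(CSA)$ bound of Wu et al. (2021). That bound concerns $K\ge2CSA$, where the adversary saves its budget for the few episodes that matter.

## 5. Lower Bounds

We now show that the factor $\kappa$ is necessary.

**Theorem 2.** *Suppose $S\ge3A\kappa^{12}$. For every algorithm, even one that knows $c$, there are an MDP satisfying Assumptions 1 and 2 and an adversary of budget $c$ with $e_h\equiv0$ such that*
$$\mathrm{Regret}(K)=\Omega\big(\min\{K,\ \eta HK,\ \kappa\eta C\}\big).$$

The proof is in Appendix B, and we describe the idea here. The agent passes through a sequence of stages and chooses a corridor in each. Inside a corridor it must repeatedly copy a random bit shown in the state. A copying error ends the episode with probability $\eta$. Most corridors have a noisy sensor, but one secret corridor per stage is noiseless.

The adversary makes the good corridors look noisy by occasionally flipping a displayed bit. Most flips are harmless and go unnoticed, so a single flip can be spread over many tests. By tracking the agent's posterior probability that the flip is still unused, the adversary imitates a noisy sensor *exactly*. The imitation fails only if the agent enters many nearly correct corridors within one episode. Before that happens, the agent learns nothing about any of them.

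Together, the two theorems determine the minimax regret over the MDPs and adversaries of Section 3.

**Corollary 1.** *Suppose $S\ge3A\kappa^{12}$ and $K\ge(SAH/\eta)^{24}$. If $\eta\ge(\log_2H)^2/H$, the minimax regret is*
$$\Theta\left(\min\left\{K,\ \eta C\Big(1+\frac{H}{\log_AK}\Big)\right\}\right).$$
*For every $\eta\le1/2$, it is within a factor $O(\log(1+\min\{\kappa,\log_AK\}))$ of $\min\{K,\eta HK,\kappa\eta C\}$.*

In particular, the price of a corrupted step decreases only logarithmically with experience. Halving the term $H/\log_AK$ requires squaring the number of episodes.

## 6. Application to Block MDP

### 6.1. Settings

In a block MDP, the latent state $s_h\in\mathcal S$ emits a context $x_h$ from a finite but arbitrarily large set $\mathcal X$. A decoder $f:\mathcal X\to\mathcal S$ satisfies $f(x_h)=s_h$ almost surely. Emissions and decoders may depend on $h$, which we suppress.

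The adversary now displays $o_h\in\mathcal X$, and a step is corrupted if $o_h\ne x_h$ or $e_h\ne0$. The agent does not know the decoder.

**Assumption 3** (Realizability)**.** *The true block MDP, including its emissions and decoder, belongs to a known finite class $\mathcal M$. Every member has $S$ latent states and satisfies Assumptions 1 and 2.*

### 6.2. An Algorithm with a Corruption Term Independent of $S$

Let $f_\xi$ be the decoder of a candidate $\xi$, and read $g_h^\xi(o,a)$ as $g_h^\xi(f_\xi(o),a)$. Conditioning a redraw on an entire context would retain too much information about the old guess. We therefore change the redraw as follows:

1. Draw a fresh $\psi\sim\nu$ and form the *key* $(\psi,f_\psi(o_{h_j}))$.
2. Draw $\xi_j$ from the conditional law of $\xi_{j-1}$ given this key.

When all decoders are the identity, this is Algorithm 1.

**Theorem 3.** *Under Assumption 3, for every $\ell\in[H]$ there is an algorithm that is not given $c$ and satisfies, for every $c\in[H]$ and every adversary of budget $c$,*
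$$\mathrm{Regret}(K)\le25\,n\omega\,\eta C+\tfrac12S^2A^{4\ell}(H+1/\eta)^4\ln(H|\mathcal M|),$$
*where $n$ and $\omega$ are defined in (2).*

The proof is in Appendix A. The bound does not involve $|\mathcal X|$, and its corruption term involves neither $S$ nor $|\mathcal M|$. Unlike the block MDP algorithm of Wu et al. (2021), ours needs a model class and is not oracle efficient.

## 7. Conclusion and Future Work

We studied recoverable MDPs in which up to $c$ steps of every episode are corrupted. For sufficiently large $S$ and $K$, and until the trivial regret bounds take over, learning multiplies the price of a corrupted step by $1+H/\log_AK$.

Three questions remain open. First, for $\eta<(\log_2H)^2/H$ our bounds differ by a factor of up to $O(\log\log K)$. Second, our algorithm is the solution of a very large zero-sum game, and we do not know whether running time polynomial in $K$ is possible. Third, we have not optimized the thresholds on $S$ and $K$, and the price may be lower when $S$ is small.

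## A. Proofs of the Upper Bounds

Sections A.1–A.4 treat block MDPs, with the redraw of Section 6.2. The tabular case is the one with $x_h=s_h$ and identity decoders.

### A.1. Proof of Lemma 1

Let $T=\sum_{t\ge h}g_t^\theta(x_t,a_t)$ be the sum of the true gaps. The adversary does not alter transitions, so the Bellman equation telescopes:
$$\mathbb E\Big[T+\sum_{t\ge h}r_t\ \Big|\ \mathcal F_h\Big]=V_h^*(s_h).\tag{3}$$
We have $|D_h^\theta-T|\le c_\theta\eta$. The mean of $Y$ given the episode is also within $c_\theta\eta$ of $\sum_tr_t$. This proves (a).

Part (b) is immediate if $R=\eta H$, so suppose $R=3i_0$ with $i_0=\lceil\log_2(6/\eta)\rceil$. By (3), the conditional expectation of the remaining sum of true gaps is always at most $1$.

Cut the trajectory each time the gaps since the previous cut add up to at least $2$. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Each piece has sum less than $3$. Hence $\Pr(T>3i\mid\mathcal F_h)\le2^{-i}$, and
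$$\mathbb E[(T-R)_+\mid\mathcal F_h]\le\sum_{i\ge i_0}3\cdot2^{-i}\le\eta .$$
Replacing $T$ by $D_h^\theta$ adds at most $c_\theta\eta$. Since $c_\theta\ge1$, this proves (b). ∎

### A.2. The Redraw Times

Fix an episode and condition on the earlier records. The posterior specifies a law $\nu$ of $\theta$ and, for each $\theta$, a randomized one-episode adversary of budget $c_\theta$. All probabilities in A.2 and A.3 refer to this posterior. Put
$$\bar c=\mathbb E_\nu c_\theta,\qquad \gamma=\frac{\log_2(1+\min\{n,\ell\})}{\ell}\in(0,1].$$

Suppose that $h_j$, and the policy up to the draw of $\xi_j$, have been defined. Consider continuing with no further redraw: follow $\xi_j$ for $2\ell$ steps and then act uniformly. Under this continuation, let
$$\lambda_t=\Pr(o_t\ne x_t),\qquad \Lambda_t=\frac{\bar c}{n}+\sum_{h_j<u\le t}\lambda_u .$$
Define $h_{j+1}$ as the first $t\in[h_j+\ell,H]$ with $\lambda_t\le\gamma\Lambda_{t-1}$. If there is no such $t$, set $J=j$. These times are deterministic given the posterior.

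The display $o_t$ precedes the action at step $t$. Therefore, for $h_j<t\le h_{j+1}$, the number $\lambda_t$ is also the probability of a false display under the final policy.

**Lemma 3.** *We have $J\le n$ and $\sum_{j=2}^J\lambda_{h_j}\le2\gamma\bar c$. There are at most $2n$ idle steps.*

*Proof.* Redraw times are at least $\ell$ apart, so $J\le n$. Let $\Lambda^{(j)}$ be the value of $\Lambda$ at the last step of block $j$. The final policy sees at most $\bar c$ false displays in expectation, so
$$\sum_j\Lambda^{(j)}\le J\bar c/n+\bar c\le2\bar c.$$
The second claim follows from $\lambda_{h_{j+1}}\le\gamma\Lambda^{(j)}$.

Let $b_j$ be the number of candidate times rejected in block $j$. This block has at most $(b_j-\ell)_+$ idle steps. Each rejection multiplies $\Lambda$ by more than $1+\gamma\ge2^\gamma$, so $\Lambda^{(j)}\ge2^{\gamma b_j}\bar c/n$.

If $n\le\ell$, then $2^{\gamma b_j}\le n+1=2^{\gamma\ell}$, and there are no idle steps. If $n>\ell$, then $2^z\ge(z)_+$ gives
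$$2n\ge\sum_j2^{\gamma b_j}=(1+\ell)\sum_j2^{\gamma(b_j-\ell)}\ge(1+\ell)\gamma\sum_j(b_j-\ell)_+\ge\sum_j(b_j-\ell)_+ .\qquad∎$$

### A.3. Proof of Lemma 2

Put $\varepsilon=\bar c\eta\ge\eta$, $B=1+\eta H$ and $\zeta=\eta/(BS)$. Then $Z_h^\xi\in[0,B]$, and
$$BS\zeta=\eta,\qquad BA^{2\ell}\tau/\zeta=\eta,\qquad B\tau\le\eta .$$

We use quietness through the following fact.

**(Q)** *Run any policy with internal random variables $\Xi$, and let $\psi\sim\nu$ be independent of $(X,\Xi)$. If $F$ takes values in an interval of length $b$, then*
$$|\mathbb EF(\theta,X,\Xi)-\mathbb EF(\psi,X,\Xi)|\le b\tau.$$

Indeed, by Pinsker's inequality the laws of $(\theta,X)$ and $(\psi,X)$ are within total variation $\tau$. The environment depends on $\Xi$ only through the actions, so $\Xi$ is independent of $\theta$ given $X$. Appending $\Xi$ therefore does not increase the distance.

For $j\le J$, let $\pi^j$ follow PSCR up to and including the draw of $\xi_j$, and act uniformly from step $h_j$ on. Let $\pi^{J+1}$ be PSCR itself. Write $\mathbb E_j$ for expectation under $\pi^j$.

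Let $q_j(\cdot\mid\psi,z)$ be the redraw distribution at $h_j$ for the key $(\psi,z)$. By construction, $\xi_j$ and $\xi_{j-1}$ have the same joint law with this key. In particular, every $\xi_j$ has marginal law $\nu$. We track
$$U_j=\mathbb E_j\big[Z_{h_j}^{\xi_j}\big],\qquad U_j'=\mathbb E_{j+1}\big[Z_{h_{j+1}}^{\xi_j}\big].$$

**Step 1: the two ends.** Under $\pi^1$, the guess $\xi_1$ is independent of $X$. By (Q) and Lemma 1(a),
$$U_1\ge\mathbb E_1[Z_1^\theta]-B\tau\ge\mathbb E_\nu V^*-3\varepsilon.\tag{4}$$
Also $U_J'=\mathbb E_{J+1}[Y]$, so the expected true return of PSCR is at least $U_J'-\varepsilon$.

**Step 2: following a guess.** We prove
$$U_j-\mathbb E_{j+1}\big[Z_{h_j}^{\xi_j}\big]\le7\varepsilon,\qquad \mathbb E_{j+1}\big[(D_{h_{j+1}}^{\xi_j}-R)_+\big]\le7\varepsilon.\tag{5}$$
Write $h=h_j$. Define
$$\rho^\xi(X)=\prod_t\Big(A\cdot\mathbf 1\{a_t\text{ is the action that }\xi\text{ prescribes at }o_t\}\Big),$$
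where $t$ ranges over the non-idle steps of block $j$. Given $\xi_j=\xi$, this is the likelihood ratio of $\pi^{j+1}$ to $\pi^j$, and it is at most $A^{2\ell}$. The two left sides in (5) equal $\mathbb E_j[\phi(\xi_j,X)]$ for, respectively,
$$\phi(\xi,X)=(1-\rho^\xi)Z_h^\xi\qquad\text{and}\qquad\phi(\xi,X)=\rho^\xi\,(D_{h_{j+1}}^\xi-R)_+ .$$
Both choices have the following properties.

1. The values of $\phi$ lie in an interval of length $BA^{2\ell}$ that contains $0$.
2. For every fixed $\xi$, $\mathbb E_j[\phi(\xi,X)\mid\mathcal F_h]\le B$, because $\rho^\xi\ge0$ has conditional mean $1$.
3. $\mathbb E_j[\phi(\theta,X)\mid\mathcal F_h]\le4c_\theta\eta$. For the first choice, apply Lemma 1(a) to the two continuations. For the second, apply Lemma 1(b).

Call a key $(\psi,z)$ *rare* if $\Pr(f_\psi(o_h)=z)<\zeta$, where $\psi$ is held fixed. The key is rare with probability at most $S\zeta$. By property 2, this event contributes at most $BS\zeta=\eta$ to $\mathbb E_j[\phi(\xi_j,X)]$.

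For any other key, $q_j(\xi\mid\psi,z)\le\nu(\xi)/\zeta$. Hence, on the support of $\nu$,
$$W(\xi,o):=\frac{\Pr(\text{the key is not rare and }\xi_j=\xi\mid o_h=o)}{\nu(\xi)}\le\frac1\zeta .$$
Under $\pi^j$, the key and $\xi_j$ depend on $X$ only through $o_h$. So the remaining contribution equals $\mathbb E_j[W(\psi',o_h)\phi(\psi',X)]$, where $\psi'\sim\nu$ is independent of $X$.

Consider
$$F(\xi,X)=W(\xi,o_h)\big(\phi(\xi,X)-4c_\xi\eta\big).$$
Property 3 gives $\mathbb E_jF(\theta,X)\le0$. By property 1, the values of $F$ lie in an interval of length $(BA^{2\ell}+4B)/\zeta\le2BA^{2\ell}/\zeta$. Thus (Q) gives $\mathbb E_jF(\psi',X)\le2\eta$. Finally,
$$\mathbb E_j[W(\psi',o_h)\,4c_{\psi'}\eta]\le4\eta\,\mathbb E[c_{\xi_j}]=4\varepsilon.$$
The total is at most $3\eta+4\varepsilon\le7\varepsilon$, which proves (5).

Under $\pi^{j+1}$, the displayed gaps of $\xi_j$ vanish on the non-idle steps of block $j$. If this block has $i_j$ idle steps, the first part of (5) therefore gives
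$$U_j-U_j'\le7\varepsilon+\eta\,i_j.\tag{6}$$

**Step 3: redrawing a guess.** Let $j<J$ and $h=h_{j+1}$. All expectations in this step are under $\pi^{j+1}$. We prove
$$U_j'-U_{j+1}=\mathbb ED_h^{\xi_j}-\mathbb ED_h^{\xi_{j+1}}\le16\varepsilon+2R\lambda_h.\tag{7}$$

Let $T^\xi=\sum_{t>h}g_t^\xi(x_t,a_t)$, which uses the true contexts. Then
$$|D_h^\xi-T^\xi|\le(c_\theta+1)\eta\le2c_\theta\eta.$$
From step $h$ on, the actions are uniform, so the adversary cannot influence the true trajectory. Hence there is a function $G\ge0$ with
$$\mathbb E[T^\xi\mid\mathcal F_h]=G(\theta,\xi,s_h).$$
Put $\bar G=\min\{G,R\}$.

Jensen's inequality and the second part of (5) give
$$\mathbb E\big(G(\theta,\xi_j,s_h)-R\big)_+\le\mathbb E(T^{\xi_j}-R)_+\le9\varepsilon.$$
Let $\psi$ be the fresh sample in the key at step $h$. Under $\pi^{j+1}$ it is independent of $(X,\xi_j)$. We obtain
$$\begin{aligned}
\mathbb ED_h^{\xi_j}&\le\mathbb E\,\bar G(\theta,\xi_j,s_h)+11\varepsilon\\
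&\le\mathbb E\,\bar G(\theta,\xi_j,f_\theta(o_h))+11\varepsilon+R\lambda_h\\
&\le\mathbb E\,\bar G(\psi,\xi_j,f_\psi(o_h))+12\varepsilon+R\lambda_h\\
&=\mathbb E\,\bar G(\psi,\xi_{j+1},f_\psi(o_h))+12\varepsilon+R\lambda_h .
\end{aligned}\tag{8}$$
The second line uses $f_\theta(o_h)=s_h$ when the display is true. The third uses (Q). The fourth uses the defining property of the redraw.

To return to the displayed gaps, define
$$F(\chi,X)=\sum_\xi q_{j+1}\big(\xi\mid\chi,f_\chi(o_h)\big)\Big[\bar G\big(\chi,\xi,f_\chi(o_h)\big)-D_h^\xi\Big]\in[-B,B].$$
At $\chi=\theta$ the weights in this sum are $\mathcal F_h$-measurable. Replace $f_\theta(o_h)$ by $s_h$ inside $\bar G$, replace $D_h^\xi$ by $T^\xi$, and use $\bar G\le G$. This gives $\mathbb EF(\theta,X)\le R\lambda_h+2\varepsilon$. By (Q),
$$\mathbb E\,\bar G(\psi,\xi_{j+1},f_\psi(o_h))-\mathbb ED_h^{\xi_{j+1}}=\mathbb EF(\psi,X)\le R\lambda_h+4\varepsilon .$$
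Adding this to (8) proves (7).

**Step 4: summing.** By Step 1, (6), (7) and Lemma 3, the expected regret of the episode is at most
$$4\varepsilon+7J\varepsilon+2n\eta+16(J-1)\varepsilon+4R\gamma\bar c\ \le\ 25n\varepsilon+4R\gamma\bar c .$$
Since $1/\ell\le n/H$, we have $R\gamma\bar c\le n\varepsilon(\omega-1)$. The total is at most $25n\omega\varepsilon$. ∎

### A.4. Proof of Theorem 3

Consider the following zero-sum game. The agent chooses a deterministic $K$-episode rule that uses only the displayed contexts, its own actions and the bits $Y$. Nature chooses $\theta\in\mathcal M\times[H]$ and an adversary of budget $c_\theta$. The agent pays
$$\mathrm{Regret}(K)-25n\omega\eta\,c_\theta K.$$
The agent has finitely many pure strategies and the payoff is bounded. By the minimax theorem, it suffices to bound the agent's best expected payment against each finitely supported prior.

Run PSCR for such a prior, and let $X^k$ be the record of episode $k$. By the chain rule,
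$$\sum_{k}I(\theta;X^k\mid X^1,\dots,X^{k-1})\le\ln(H|\mathcal M|).$$
The expected number of non-quiet episodes is therefore at most $\ln(H|\mathcal M|)/(2\tau^2)$. Each has regret at most $1$.

By Lemma 2 and the tower property, the quiet episodes have total expected regret at most $25n\omega\eta K\,\mathbb E c_\theta$. So the value of the game is at most
$$\frac{\ln(H|\mathcal M|)}{2\tau^2}=\tfrac12S^2A^{4\ell}(H+1/\eta)^4\ln(H|\mathcal M|).$$
An optimal mixed strategy of the agent is the required algorithm. It does not depend on $c$. ∎

### A.5. Proof of Theorem 1

A tabular MDP has at most $3S^2AH$ parameters, all in $[0,1]$. Partition each coordinate into intervals of length $\delta=1/(4SHK^2)$. From every cell that contains an MDP satisfying Assumptions 1 and 2, choose one such MDP. The resulting class satisfies
$$\ln(H|\mathcal M|)\le4S^2AH\ln(4SHK^2).$$
Run the algorithm of Theorem 3 for this class.

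Let $M$ be the true MDP and $M'$ its representative. View the adversary as a rule that selects $o_h$ and $e_h$ from the states, the actions and its own earlier choices. The same rule is an adversary of budget $c$ for $M'$.

In one episode, the states and the bit $Y$ under $M$ and $M'$ can be coupled except with probability $2SH\delta$. The two $K$-episode runs thus agree except with probability $1/(2K)$. When they agree, their total rewards differ by at most $KH\delta$. Similarly, the optimal values differ by at most $2SH\delta$. So the two regrets differ by at most $2$, and the first claim follows.

Now let $N_0=SAH/\eta\ge8$, suppose $K\ge N_0^{24}$, and put $L=\log_AK\ge24$. Choose $\ell=\min\{H,\lfloor L/8\rfloor\}$. Then $n\le16\kappa$, $\ell\le L$ and $A^{4\ell}\le\sqrt K$. Using $H+1/\eta\le H/\eta$ and $\ln K\le1.5K^{1/4}$, the additive term is at most
$$\eta N_0^5\sqrt K\,\ln(K^3)\le\eta N_0^6K^{3/4}\le\eta K\le\eta C.$$

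Since $R\le\eta H$, we have $\omega=O(\log(1+\min\{\kappa,L\}))$. If $\eta H\ge(\log_2H)^2$, then $R=O(\log H)$ and $\log_2(1+n)=O(\log H)$, so $\omega=O(1)$. ∎

## B. Proofs of the Lower Bounds

Let $\mathcal A=\{0,\dots,A-1\}$. A *test with noise $\mu\in[0,1/4]$* is a step whose state contains a fresh uniform bit $b$. An action *matches* if $a\equiv b\pmod2$. A matching action sends the agent to an absorbing sink with probability $\eta\mu$. Any other action does so with probability $\eta(1-\mu)$. Given survival, the next state does not depend on the action.

In all our instances, an agent that survives every test waits in a goal state and earns $1$ at step $H$. There are no other rewards, and unused states behave like the sink. Thus Assumption 1 holds, and every gap at a test is at most $\eta$.

### B.1. Proof of Proposition 1

An agent that applies the optimal policy to the displayed state has zero gap at every uncorrupted step. The upper bound follows from (1).

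For the lower bound, use $\min\{c,H-1\}\ge c/2$ consecutive tests with noise $0$, so that $V^*=1$. The adversary always displays the bit $0$. The action is then independent of the true bit, and each test is fatal with probability $\eta/2$. Using $1-e^{-z}\ge\frac12\min\{1,z\}$, the regret is at least
$$K(1-e^{-c\eta/4})\ge\tfrac18\min\{K,\eta C\}.\qquad∎$$

### B.2. The Hard Instances

If $H<500$, then $\kappa\le500$ and Theorem 2 follows from Proposition 1. So assume $H\ge500$. Put $L=\log_AK\ge1$ and
$$m=\Big\lceil\frac{12\log_A(2K)}{c}\Big\rceil,\qquad p=\frac1{4m},\qquad d=\lceil12\log_A\kappa\rceil,\qquad N=\Big\lfloor\frac{H-1}{2d}\Big\rfloor .$$
We have $1\le d\le1+12\log_2(1+H)\le H/4$, and therefore $H/4\le Nd\le H/2$.

The instance $M_\theta$ is indexed by secret words $\theta=(\theta_1,\dots,\theta_N)$, each in $\mathcal A^d$. It has $N$ stages of $2d$ steps. Stage $i$ has two parts.

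- In the first $d$ steps, the agent's actions spell a word $w\in\mathcal A^d$. The state is the prefix spelled so far.
- The next $d$ steps are tests. Their states are pairs $(w,b)$, and their noise is
$$\mu_i(w)=p\min\Big\{1,\ \frac{4\,\mathrm{dist}(w,\theta_i)}{d}\Big\},$$
where $\mathrm{dist}$ is the Hamming distance.

Each step needs at most $2A^d+1\le3A\kappa^{12}$ states. Spelling the secret words and always matching gives $V^*=1$.

It remains to check Assumption 2 at the spelling steps. A prefix with $j$ wrong letters has optimal value $(1-\eta p\min\{1,4j/d\})^d$. One more wrong letter lowers this by at most $d\cdot4\eta p/d\le\eta$.

Let $M_0$ be the same MDP with noise $p$ at every test. Without corruption, any policy in $M_0$ reaches the sink with probability at least
$$1-(1-\eta p)^{Nd}\ge1-e^{-\eta H/(16m)}.\tag{9}$$

### B.3. The Adversary

Call the word of stage $i$ *near* if $\mathrm{dist}(w,\theta_i)<d/4$, and call the tests that follow a near word *exposed*. Only at exposed tests does $M_\theta$ differ from $M_0$.

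In each episode, the adversary divides the first $cm$ exposed tests into $c$ consecutive groups of $m$. It holds one token for each group. It also maintains a number $u$, which is set to $1$ at the start of each group. At an exposed test in a group, with noise $\mu$, let
$$v=\frac{p-\mu}{1-2\mu}\in[0,p].$$
If the group's token is unspent, then with probability $v/u$ the adversary spends it and flips the displayed bit. Nothing else is ever altered, so its budget is $c$.

Let $\alpha$ be the survival probability of the chosen action if the true bit equals the displayed bit. Let $\beta$ be its survival probability otherwise. If the agent survives, the adversary updates
$$u\ \leftarrow\ \frac{(u-v)\alpha}{(1-v)\alpha+v\beta},\tag{10}$$
whether or not the token has been spent. Thus $u$ is a function of the displayed history.

Since $\alpha,\beta\in[1/2,1]$, the new value is at most $1$ and at least $(u-v)/(1+v)\ge u-2p$. Hence $u\ge1-2pm=1/2$ throughout a group, and $v/u$ is a valid probability.

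Call an episode *$\theta$-revealing* if it contains more than $cm/d$ near words.

**Lemma 4.** *Fix any algorithm. A $K$-episode transcript of displays, actions and rewards with no $\theta$-revealing episode has the same probability under $M_\theta$ with this adversary as under $M_0$ without corruption.*

*Proof.* An episode that is not revealing has at most $cm$ exposed tests, so each belongs to a group. We show by induction that $u$ is the conditional probability, given the displayed history, that the current token is unspent. This is true at the start of a group.

At an exposed test, a flip then has conditional probability $u\cdot v/u=v$. The true bit is uniform and independent of the flip and the token. So the displayed bit is uniform, and both it and the agent's action are independent of the flip and the token.

If the action matches the displayed bit, the probability of falling into the sink is
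$$\eta\big((1-v)\mu+v(1-\mu)\big)=\eta p.$$
Otherwise it is $\eta(1-p)$. These are the probabilities in $M_0$.

The agent survives with probability $(1-v)\alpha+v\beta$. It survives with the token unspent with probability $(u-v)\alpha$. So (10) is Bayes' rule, and the induction continues.

At every other step, the display is true and the transition is that of $M_0$, regardless of the token. The reward is determined by survival, which is displayed truthfully. Thus all conditional probabilities along the transcript agree. ∎

### B.4. Proof of Theorem 2

Draw $\theta$ uniformly. A fixed word is near only if it agrees with $\theta_i$ in more than $3d/4$ places. By the Chernoff bound, this has probability at most $\exp(-d\,\mathrm{kl}(3/4,1/A))$, where $\mathrm{kl}$ is the binary relative entropy.

This probability is at most $A^{-d/6}$. Indeed, $\mathrm{kl}(3/4,1/2)>0.13>\frac16\ln2$, and for $A\ge3$ we have $\mathrm{kl}(3/4,1/A)\ge\frac34\ln A-0.57\ge\frac16\ln A$.

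Let $k=\lfloor cm/d\rfloor+1$. Since $cm\ge12L$,
$$\frac{eN}{k}\le\frac{eH}{2cm}\le\kappa\le A^{d/12}.$$
The secret words are independent. So a fixed episode is $\theta$-revealing with probability at most
$$\binom NkA^{-dk/6}\le\Big(\frac{eN}{k}\Big)^kA^{-dk/6}\le A^{-dk/12}\le A^{-cm/12}\le\frac1{2K}.$$
Consequently, any fixed $K$-episode transcript has no revealing episode for at least half of the values of $\theta$.

The regret in $M_\theta$ is the expected number of episodes that end in the sink. Keep only the transcripts with no revealing episode, apply Lemma 4, and average over $\theta$. By (9),
$$\mathbb E_\theta\,\mathrm{Regret}(K)\ge\frac K2\big(1-e^{-\eta H/(16m)}\big)\ge\frac K4\min\Big\{1,\frac{\eta H}{16m}\Big\}.$$
Since $\log_A(2K)\le2L$, we have $m\le25\max\{1,L/c\}$. Hence some $\theta$ satisfies
$$\mathrm{Regret}(K)\ge\frac1{1600}\min\Big\{K,\ \eta HK,\ \frac{\eta CH}{L}\Big\}.$$

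Finally,
$$\min\{K,\eta HK,\kappa\eta C\}\le\min\{K,\eta HK,\eta CH/L\}+\min\{K,\eta C\}.$$
Taking the harder of this instance and the instance of Proposition 1 proves the theorem. ∎
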